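\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}[theorem]{Question}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Vs}{\mathcal{V}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\lin}{\operatorname{span}}

\title{Counting Cycle Patterns by Cycle Bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cycle pattern assigns a sign to every cycle of a directed graph. It is \emph{realizable} if the signs come from edge weights, as in a mean payoff game, and \emph{parity-realizable} if they come from priorities, as in a parity game. Loho, Maat and Skomra asked what proportion of the realizable patterns is parity-realizable.

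We answer this for strongly connected digraphs, up to an explicit error term. Suppose that the digraph has $N$ cycles, and that its cycle space has dimension $d\ge2$ and $b$ bases consisting of directed cycles. We prove that the number of realizable patterns lies between $2^{-O(d\log d\sqrt{\log N})}\,b$ and $3^d\,b$. The proportion in question is therefore $b^{-1+o(1)}$ whenever $\log b$ grows faster than $(d\log d)^{4/3}$. For the complete digraph on $n$ vertices it is $(e/n)^{n^3}e^{o(n^3)}$. Our lower bound applies to the chambers of every central hyperplane arrangement with $0/1$ normal vectors, and it contains Zuev's estimate for the number of threshold functions as a special case.
\end{abstract}

\section{Introduction}

The winner of a mean payoff game depends on the edge weights only through the signs of the cycles. Loho, Maat and Skomra~\cite{LMS} call this collection of signs a \emph{cycle pattern}, and they use it to compare mean payoff games with parity games. Every pattern that comes from priorities also comes from weights, and they give an example on four vertices where the converse fails. They then ask how rare the parity-realizable patterns are among the realizable ones \cite[Question~2.9]{LMS}.

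The number of parity-realizable patterns is easy to bound from above. The difficulty is a lower bound on the number of realizable patterns. Even for a directed cycle of length $n$ with all edges doubled, this amounts to counting the threshold functions in $n$ variables. Their number is $2^{(1+o(1))n^2}$ by a theorem of Zuev~\cite{Zuev}, whose proof uses that the coordinates of a random vertex of the cube are independent. The cycles of a general digraph have no such product structure.

We show that none is needed. Let $G$ be a strongly connected digraph with $n$ vertices, $m$ edges and $N$ cycles, and let $d=m-n+1\ge2$. Let $b$ be the number of sets of $d$ cycles with linearly independent characteristic vectors, and let $r$ be the number of realizable patterns. Our main result (Theorem~\ref{thm:main}) is the left inequality in
\begin{equation}\label{eq:intro}
\log b-O\bigl(d\log d\,\sqrt{\log N}\bigr)\ \le\ \log r\ \le\ \log b+d\log3 ,
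\end{equation}
with an absolute implied constant. The main term can be as large as $(1-o(1))\,d\log N$. The left inequality says nothing when $\log N=O(\log^2d)$. It is complemented by the simpler bound $r\ge\sqrt{b/d!}$ (Proposition~\ref{prop:easy}).

\subsection{Consequences for games on graphs}

There are at most $(6d)^d$ parity-realizable patterns. Hence their proportion is $1/b$, up to the error term in~\eqref{eq:intro} (Theorem~\ref{thm:fraction}). For the complete digraph we obtain
\[
\ln r=n^3\ln n-n^3+O\bigl(n^{5/2}\log^{3/2}n\bigr),
\]
and the natural logarithm of the proportion is the negative of this expression (Corollary~\ref{cor:examples}).

The count also bears on the size of realizations. In~\cite{LMS}, particular patterns on particular digraphs are shown to need exponentially large integer weights. From~\eqref{eq:intro} we get a lower bound that holds on every strongly connected digraph with $d\ge2$, for all but a $2^{-d}$ fraction of the realizable patterns (Corollary~\ref{cor:hard}). It is exponential in $m$ whenever the number of cycles is, and it carries over to the representability measure of linear decision trees.

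\subsection{Related work}

Zuev's theorem rests on Odlyzko's result that a subspace spanned by not too many random $\pm1$ vectors rarely contains further such vectors, apart from their negatives~\cite{Odlyzko}. Kahn, Koml\'os and Szemer\'edi~\cite{KKS} sharpened the count, and Irmatov~\cite{Irmatov} approached it through chains of flats. For the full cube, the error term in~\cite{KKS} is smaller than ours. Baldi and Vershynin extended Zuev's theorem to polynomial threshold functions~\cite{BVpoly}. For an arbitrary set of $N$ vertices of the $d$-cube, they showed that the logarithm of the number of threshold functions lies between $\Omega(\log^2N)$ and $O(d\log N)$~\cite{BVcap}. This is the closest general bound known to us. Inequality~\eqref{eq:intro}, which holds for any set of nonzero $0/1$ vectors, locates a given set within that range.

In fixed dimension, Beck~\cite{Beck} and Lund~\cite{Lund} estimated the number of flats spanned by a real point set. Their constants depend on the dimension. In our setting $N<2^d$, so this dependence is what has to be controlled.

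We borrow two ideas from incidence geometry. Lemma~\ref{lem:third} is a weighted relative of the fractional Sylvester--Gallai theorems in \cite{BDWY,DSW}. Its proof uses the normalization of Barthe~\cite{Barthe} and Forster~\cite{Forster}, which Dvir and Hu~\cite{DH} applied to problems of this kind. Lemma~\ref{lem:long} adapts the derivation of Beck's theorem from the Szemer\'edi--Trotter theorem. Our contribution is to apply both to a uniformly random basis, and to combine them with a rule for discarding basis vectors that keeps the losses from accumulating over $d$ steps.

\subsection{Outline of the paper}

In Section~\ref{sec:basics} we reduce the problem to counting chains of flats. Section~\ref{sec:lines} contains the two incidence estimates, and Section~\ref{sec:main} proves the lower bound. We return to digraphs and games in Section~\ref{sec:games}, and we close with open questions.

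\section{Cycle patterns and cycle bases}\label{sec:basics}

We fix the terminology and prove the bounds that need only linear algebra.

\subsection{Basics}

\subsubsection{Terminology}

Logarithms are binary unless written $\ln$, and $\log_+t=\max\{0,\log t\}$. Implied constants are absolute unless stated otherwise.

Throughout, $G=(V,E)$ is a strongly connected digraph with $n$ vertices and $m$ edges. Loops and parallel edges are allowed. Cycles are directed and simple, and $\chi(C)\in\{0,1\}^E$ is the characteristic vector of the edge set of a cycle $C$. These vectors span a space of dimension $m-n+1$ \cite[Lemma~2.2]{LMS}.

Following~\cite{LMS}, a \emph{cycle pattern} is a map $\psi$ from the cycles to $\{-,0,+\}$. It is \emph{realizable} if some $w\in\RR^E$ satisfies $\psi(C)=\sgn\langle w,\chi(C)\rangle$ for all $C$. It is \emph{parity-realizable} if the edges can be given integer priorities so that $\psi(C)$ is $+$ when the largest priority on $C$ is even, and $-$ when it is odd.

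Until Section~\ref{sec:games} we use only that the vectors $\chi(C)$ have entries $0$ and $1$.

\begin{definition}
Let $X$ be a set of $N$ nonzero vectors in $\{0,1\}^m$ whose real span $\Vs$ has dimension $d\ge2$. We write $b(X)$ for the number of subsets of $X$ that are bases of $\Vs$. We write $r(X)$ for the number of sign vectors $(\sgn\langle w,v\rangle)_{v\in X}$ with $w\in\RR^m$, and $r_0(X)$ for the number of those without a zero entry.
\end{definition}

We usually omit the argument $X$. For a digraph, $X$ consists of the vectors $\chi(C)$, so $r$ is the number of realizable patterns.

A \emph{flat} is a subspace spanned by elements of $X$. Given a subspace $F$ and $v\in X\setminus F$, the \emph{$F$-class} of $v$ is the set $\bigl(X\cap(F+\RR v)\bigr)\setminus F$. We denote its size by $a_F(v)$. The $F$-classes partition $X\setminus F$, and they are singletons when $F=0$. A subspace of dimension $k$ projects injectively onto some $k$ coordinates, so
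\begin{equation}\label{eq:growth}
|X\cap F|<2^{\dim F}\qquad\text{for every subspace }F .
\end{equation}

\subsubsection{Results from the literature}

The proof of the lower bound relies on the following three theorems. For the first, fix a linear order on a finite family of nonzero real vectors. A \emph{broken circuit} is a minimal dependent set with its least element removed.

\begin{theorem}[Whitney, Zaslavsky; see \cite{Stanley}]\label{thm:nbc}
The hyperplanes orthogonal to the vectors of the family have as many chambers as there are subsets of the family that contain no broken circuit. All these subsets are independent.
\end{theorem}

\begin{theorem}[Huh, Schr\"oter and Wang \cite{HSW}]\label{thm:hsw}
Let $B$ be a uniformly random basis of a matroid, and let $u,v$ be distinct elements. Then $\Pr[u,v\in B]\le2\Pr[u\in B]\Pr[v\in B]$.
\end{theorem}

\begin{theorem}[Szemer\'edi and Trotter \cite{ST}]\label{thm:st}
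There are $O(P^{2/3}Q^{2/3}+P+Q)$ incidences between $P$ points and $Q$ lines in the real plane.
\end{theorem}

By a generic projection, Theorem~\ref{thm:st} holds with the same constant in a real projective space of any dimension.

\subsection{Chains of flats}

A \emph{chain} is a sequence of flats $0=K_0\subset K_1\subset\dots\subset K_j$ with $\dim K_i=i$. It is \emph{complete} if $j=d$. The next lemma is a standard consequence of Theorem~\ref{thm:nbc}.

\begin{lemma}\label{lem:chains}
There are at most $d!\,r_0$ chains.
\end{lemma}

\begin{proof}
Given a chain, let $z_i$ be the least element of $X$ in $K_i\setminus K_{i-1}$. The sequence $z_1,\dots,z_j$ determines the chain. So it suffices to show that $\{z_1,\dots,z_j\}$ contains no broken circuit.

Suppose that a subset $S$ of it forms a minimal dependent set together with a vector $z<\min S$. Let $z_i$ be the element of $S$ with the largest index. Since $z$ is a combination of $S$ in which all coefficients are nonzero, it lies in $K_i\setminus K_{i-1}$. This contradicts the choice of $z_i$.
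\end{proof}

This already determines $\log r$ within a factor of two, apart from a term $O(d\log d)$.

\begin{proposition}\label{prop:easy}
We have $\sqrt{b/d!}\le r_0\le r\le3^d\,b$.
\end{proposition}

\begin{proof}
An ordered basis $x_1,\dots,x_d$ gives two complete chains, spanned by its initial and its final segments. They determine it, because $\lin(x_1,\dots,x_i)\cap\lin(x_i,\dots,x_d)$ contains no element of $X$ other than $x_i$. By Lemma~\ref{lem:chains}, $d!\,b\le(d!\,r_0)^2$.

For the upper bound, the zero entries of a sign vector are indexed by $X\cap F$ for a flat $F$. The sign vectors with a given $F$ correspond to the chambers defined by the family $X\setminus F$ in $\Vs/F$. By Theorem~\ref{thm:nbc}, their number is at most the number of sets $S\subseteq X\setminus F$ that are independent modulo $F$. Choose a basis $S_F\subseteq X$ for each flat $F$. Then $S_F$ and $S$ are disjoint subsets of a common basis of $\Vs$, and there are at most $3^db$ such pairs.
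\end{proof}

Removing the square root requires both~\eqref{eq:growth} and some property of the real numbers.

\begin{example}
Split $\RR^d$ into $d/2$ planes and take $q$ pairwise nonparallel vectors in each. There are $(2q)^{d/2}$ chambers and $\binom q2^{d/2}$ bases. So for general real vectors the exponent $1/2$ cannot be improved. On the other hand, the nonzero vectors of $\mathbb F_2^d$ satisfy~\eqref{eq:growth} and have $2^{d^2-O(d\log d)}$ bases, but only $\prod_{i=1}^d(2^i-1)=2^{d^2/2+O(d)}$ complete chains.
\end{example}

\section{Lines spanned by a random basis}\label{sec:lines}

A chain $K_0\subset\dots\subset K_j$ is spanned by few sequences of vectors if its classes $(X\cap K_i)\setminus K_{i-1}$ are small. We therefore study how the class of one basis vector $y$ grows when another basis vector $x$ is added to a flat.

In this section we fix subspaces $F\subseteq U\subseteq\Vs$ with $D=d-\dim U\ge2$. Let $B$ be uniformly distributed among the $D$-element subsets of $X$ whose image is a basis of $\Vs/U$. Let $(x,y)$ be a uniformly random ordered pair of distinct elements of $B$. We define
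\begin{equation}\label{eq:LZ}
L=F+\lin(x,y),\qquad \ell=|(X\cap L)\setminus F|,\qquad Z=\bigl(X\cap(U+\lin(x,y))\bigr)\setminus U .
\end{equation}
We call the possible values of $L$ \emph{lines}, and the $\ell$ vectors in $(X\cap L)\setminus F$ the \emph{elements} of $L$. In the projective space of $\Vs/F$ these are indeed lines, and the $F$-classes are points.

Since $L\cap U=F$, two elements of a line are independent modulo $U$ exactly when they lie in different $F$-classes. Moreover, the number of ways to complete such a pair to a basis of $\Vs/U$ depends only on its span modulo $U$. This gives two symmetries.
\begin{itemize}
\item[(S1)] Given $L$, the pair $(x,y)$ is uniform among the pairs of elements of $L$ in different $F$-classes.
\item[(S2)] Given $Z$, the pair $(x,y)$ is uniform among the pairs of elements of $Z$ in different $U$-classes.
\end{itemize}

\subsection{Lines with a third class}

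We first show that the classes of $x$ and $y$ usually make up almost all of $L$ when $D$ is large.

\begin{lemma}\label{lem:third}
We have $\displaystyle\EE\Bigl[\frac{\ell-a_F(x)-a_F(y)}{\ell}\Bigr]\le\frac{32}{D-1}$.
\end{lemma}

\begin{proof}
We start by choosing coordinates in which $x$ and $y$ tend to be nearly orthogonal. Identify $\Vs/U$ with $\RR^D$. For $v\in X\setminus U$, let $\bar v$ be its image and put $\pi_v=\Pr[v\in B]>0$. For $t\in\RR^{X\setminus U}$ define
\[
M(t)=\sum_ve^{t_v}\bar v\bar v^{T},\qquad f(t)=\ln\det M(t)-\sum_v\pi_vt_v .
\]
By the Cauchy--Binet formula, there is a $c>0$ such that $\det M(t)\ge c\exp(\sum_{v\in B}t_v)$ for every $t$ and every value of $B$. Taking logarithms and averaging over $B$ gives $f\ge\ln c$. A smooth function that is bounded below has points with arbitrarily small gradient. Here $\partial f/\partial t_v=q_v-\pi_v$, where $q_v=e^{t_v}\|M(t)^{-1/2}\bar v\|^2$. So we can fix $t$ with $\pi_v\le2q_v$ for all $v$.

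Let $\hat v$ be the unit vector in the direction of $M(t)^{-1/2}\bar v$. Then $\sum_vq_v\hat v\hat v^T$ is the identity matrix. Taking its squared Frobenius norm gives $\sum_{u,v}q_uq_v\langle\hat u,\hat v\rangle^2=D$. With Theorem~\ref{thm:hsw} we obtain
\begin{equation}\label{eq:cos}
\EE\langle\hat x,\hat y\rangle^2=\sum_{u\ne v}\frac{\Pr[u,v\in B]}{D(D-1)}\langle\hat u,\hat v\rangle^2\le\frac8{D-1}.
\end{equation}

Now fix a line $L$, and let $a_1,a_2,\dots$ be the sizes of its $F$-classes. Each class has one unit vector up to sign, and these vectors lie in a plane. Let $c_{ij}$ be their squared inner products. For three unit vectors in a plane, the sum of the matrices $\hat v\hat v^T$ has trace $3$ and rank at most $2$, so its squared Frobenius norm is at least $9/2$. This says that $c_{ij}+c_{jk}+c_{ik}\ge3/4$. Summing over ordered triples of distinct indices, we get
\[
\sum_{i\ne j}a_ia_j(\ell-a_i-a_j)=\sum_{i,j,k}a_ia_ja_k\le4\sum_{i,j,k}a_ia_ja_k\,c_{ij}\le4\ell\sum_{i\ne j}a_ia_j\,c_{ij}.
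\]
By (S1), the expectation in the lemma is thus at most $4\,\EE\langle\hat x,\hat y\rangle^2$, and~\eqref{eq:cos} finishes the proof.
\end{proof}

\subsection{Long lines}

Lemma~\ref{lem:third} bounds how often a class grows, but not by how much. For lines that are far larger than the classes of $x$ and $y$ we need a better estimate. It applies when the line is a small part of $Z$.

\begin{lemma}\label{lem:long}
The event $d^9\max\{a_F(x),a_F(y)\}<\ell\le|Z|/d^2$ has probability $O(d^{-2})$.
\end{lemma}

\begin{proof}
We may assume that $d$ exceeds a suitable constant, and we condition on $Z$. Let $Z'$ arise from $Z$ by removing a largest $U$-class. By (S2), the pair $(x,y)$ is uniform on a set of at least $|Z||Z'|$ pairs.

Put $\kappa=d^3$. Fix a power of two $T$ with $1\le T\le|Z|/d^2$, and consider only the lines with $T\le\ell<2T$. Call an $F$-class \emph{small} if its size is at most $\tau=2T/\kappa^3$. If the event occurs on such a line, then $x$ and $y$ both lie in small classes. We call these pairs \emph{bad}. Let $S(L)$ be the number of elements of $L$ in small classes.

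Suppose first that $S(L)\le T/\kappa$. Then at least $2S(L)(\ell-S(L))\ge S(L)\,T$ pairs span $L$, and at most $S(L)^2$ of them are bad. So all these lines together contribute probability at most $1/\kappa$.

Let $\Ls$ be the set of the remaining lines. They satisfy $S(L)>T/\kappa=\kappa^2\tau/2$. Let $S'(L)$ count the elements of $L$ that lie in small classes and in $Z'$. A line meets the removed $U$-class in at most one $F$-class, so $S'(L)\ge S(L)-\tau\ge S(L)/2$. Put
\[
\sigma=\frac1\tau\sum_{L\in\Ls}S'(L),\qquad z=\frac{|Z'|}\tau,\qquad\text{so that}\quad|\Ls|\le\frac{4\sigma}{\kappa^2}.
\]
Keep each small $F$-class in $Z'$ with probability equal to its size divided by $\tau$. In expectation this leaves at most $z$ points, which have $\sigma$ incidences with $\Ls$. Theorem~\ref{thm:st} and Jensen's inequality give
\[
\sigma=O\bigl((z\sigma/\kappa^2)^{2/3}+z+\sigma/\kappa^2\bigr).
\]
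As $\kappa$ is large, it follows that $\sigma=O(z^2/\kappa^4+z)$. The number of bad pairs on the lines of $\Ls$ is therefore at most
\[
\sum_{L\in\Ls}S(L)^2\le4T\tau\sigma=O\bigl(|Z'|^2/\kappa+T|Z'|\bigr).
\]

Altogether, the value $T$ contributes probability $O(1/\kappa+T/|Z|)$. There are at most $d$ values of $T$, and their sum is at most $2|Z|/d^2$. This gives the claim.
\end{proof}

\section{Lower bound on the number of cycle patterns}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $X$ be a set of $N$ nonzero $0/1$ vectors of rank $d\ge2$. Then
\[
\log r_0(X)\ \ge\ \log b(X)-O\bigl(d\log d\,\sqrt{\log N}\bigr).
\]
\end{theorem}

We go through a random ordered basis and build a chain from most of its vectors. A vector can be rejected for two reasons. First, we reject it if its class exceeds a slowly increasing threshold. Adding such a vector could merge many smaller classes, which Lemma~\ref{lem:third} does not rule out. Second, we reject a small random share of all vectors. This keeps long lines small compared with $Z$, as Lemma~\ref{lem:long} requires.

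\begin{proof}
Put $\lambda=\sqrt{\log N}$. If $\lambda\le\log d$, then $\log b\le d\lambda^2\le d\lambda\log d$ and there is nothing to prove. Otherwise, define
\[
\varepsilon=\frac{\log d}{\lambda},\qquad s=\lceil4\lambda\rceil+1,\qquad\gamma=\frac{\lambda\log d}{d},\qquad W_k=(2d)^s\,2^{\gamma k}\quad(0\le k\le d).
\]
Then $0<\varepsilon<1$, and we have $(1-\varepsilon)^{s-1}\le d^{-4}$ and $\log W_d=O(\lambda\log d)$.

Let $x_1,\dots,x_d$ be a uniformly random ordered basis in $X$. Independently of it, let $I\subseteq\{1,\dots,d\}$ contain each index independently with probability $1-\varepsilon$. Start with $F_0=0$. For $k=0,\dots,d-1$, we \emph{accept} $x_{k+1}$ if
\[
k+1\in I\qquad\text{and}\qquad a_{F_k}(x_{k+1})\le W_{k+1},
\]
and then we put $F_{k+1}=F_k+\RR x_{k+1}$. Otherwise we \emph{reject} it and put $F_{k+1}=F_k$.

\medskip
\emph{Step 1: Charging rejections to the growth of one class.}
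For $0\le k\le d-1$, let $\omega_k=a_{F_k}(x_d)$. For $k\le d-2$, let
\[
J_k=\log_+\frac{\omega_{k+1}}{\max\{\omega_k,W_{k+1}\}} .
\]
Let $h_k$ be $1$ if $\omega_k>W_{k+1}$, and $0$ otherwise. The definitions give
\[
\log_+\frac{\omega_k}{W_{k+1}}+\gamma h_k\le\log_+\frac{\omega_k}{W_k},\qquad
\log_+\frac{\omega_{k+1}}{W_{k+1}}\le\log_+\frac{\omega_k}{W_{k+1}}+J_k .
\]
We add these inequalities over all $k$ for which they are defined. Since $\omega_0=1$, we get $\gamma\sum_kh_k\le\sum_kJ_k$.

Given $I$ and $x_1,\dots,x_k$, the vectors $x_{k+1}$ and $x_d$ have the same distribution. Hence $\Pr[a_{F_k}(x_{k+1})>W_{k+1}]=\EE h_k$. The expected number $\mu$ of rejected vectors therefore satisfies
\begin{equation}\label{eq:mu}
\mu\le\varepsilon d+\frac1\gamma\sum_{k=0}^{d-2}\EE J_k .
\end{equation}

For the next two steps we fix $k\le d-2$ and write
\[
F=F_k,\qquad U=\lin(x_1,\dots,x_k),\qquad(x,y)=(x_{k+1},x_d).
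\]
Given $I$ and $x_1,\dots,x_k$, this is the situation of Section~\ref{sec:lines} with $D=d-k$, and we use the notation~\eqref{eq:LZ}. If $x$ is rejected, then $J_k=0$. If $x$ is accepted, then
\begin{equation}\label{eq:accepted}
\omega_k=a_F(y),\qquad\omega_{k+1}=\ell-a_F(x),\qquad a_F(x)\le W_{k+1}.
\end{equation}
In both cases $J_k\le\log N\le d$, so
\begin{equation}\label{eq:split}
\EE J_k\le9\log d\cdot\EE\min\{1,J_k\}+d\cdot\Pr[J_k>9\log d].
\end{equation}

\medskip
\emph{Step 2: The class rarely grows.}
Put $g=\ell-a_F(x)-a_F(y)$ and $a=\max\{a_F(x),a_F(y)\}$. By~\eqref{eq:accepted}, we have $J_k\le\log(1+g/a)\le2g/a$. Since $\ell\le3\max\{g,a\}$, this gives
\[
\min\{1,J_k\}\le\frac{2g}{\max\{g,a\}}\le\frac{6g}\ell .
\]
Lemma~\ref{lem:third} now shows that $\EE\min\{1,J_k\}\le192/(d-k-1)$.

\medskip
\emph{Step 3: Large growth has probability $O(d^{-2})$.}
If $J_k>9\log d$, then~\eqref{eq:accepted} gives
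\[
\ell>d^9\max\{a_F(x),a_F(y),W_0\}.
\]
So either the event of Lemma~\ref{lem:long} occurs, or
\begin{equation}\label{eq:heavy}
\ell>2W_0\qquad\text{and}\qquad\ell>|Z|/d^2 .
\end{equation}
To bound the probability of~\eqref{eq:heavy}, we fix the whole ordered basis and let only $I$ vary. This fixes $Z$. Call an element of $X$ \emph{sparse} if its expansion in the basis has at most $s$ nonzero coefficients. By~\eqref{eq:growth}, there are at most $d^s2^s=W_0$ sparse elements. Thus~\eqref{eq:heavy} implies that $L$ has more than $|Z|/(2d^2)$ elements that are not sparse. All of them belong to $Z$.

An element of $Z$ that is not sparse involves at least $s-1$ of the vectors $x_1,\dots,x_k$. It can lie in $L$ only if all their indices are in $I$, which has probability at most $(1-\varepsilon)^{s-1}\le d^{-4}$. By Markov's inequality, \eqref{eq:heavy} has probability at most $2d^{-2}$. Hence $\Pr[J_k>9\log d]=O(d^{-2})$.

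\medskip
\emph{Step 4: Counting.}
Inserting Steps 2 and 3 into~\eqref{eq:split} and summing gives $\sum_k\EE J_k=O(\log^2d)$. By~\eqref{eq:mu},
\[
\mu=O(d\log d/\lambda).
\]
By Markov's inequality, we can fix $I$ so that at least half of the $d!\,b$ ordered bases have at most $2\mu$ rejected vectors. Such a basis is determined by the following data.
\begin{itemize}
\item The set of accepted positions, with at most $2^d$ possibilities.
\item The chain $K_0\subset\dots\subset K_j$ spanned by the accepted vectors, with at most $d!\,r_0$ possibilities by Lemma~\ref{lem:chains}.
\item The accepted vectors. The $i$-th one lies in $(X\cap K_i)\setminus K_{i-1}$, which has at most $W_d$ elements by the acceptance rule.
\item The rejected vectors, with at most $N^{2\mu}$ possibilities.
\end{itemize}
Therefore $d!\,b/2\le2^d\cdot d!\,r_0\cdot W_d^{\,d}\cdot N^{2\mu}$. Both $d\log W_d$ and $\mu\log N$ are $O(d\lambda\log d)$, which proves the theorem.
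\end{proof}

The error term can also be bounded in terms of $b$ and $d$ alone.

\begin{lemma}\label{lem:Nb}
We have $\log N\le\sqrt{\log b}+\log(2d)$. In particular, $d\log d\sqrt{\log N}=o(\log b)$ along any sequence of sets with $\log b/(d\log d)^{4/3}\to\infty$.
\end{lemma}

\begin{proof}
We may assume $N>2d$. Put $t=\lfloor\log N\rfloor$. By~\eqref{eq:growth}, a subspace of dimension less than $t$ misses at least half of $X$. So there are at least $(N/2)^t$ independent sequences of length $t$. Each is contained in a basis, and a basis contains at most $d^t$ of them. Hence $\log b\ge t\log\frac N{2d}\ge\log^2\frac N{2d}$. The second claim follows from $\sqrt{\log N}\le(\log b)^{1/4}+\sqrt{\log(2d)}$.
\end{proof}

\section{Games on graphs}\label{sec:games}

From now on, $X$ is the set of characteristic vectors of the cycles of a strongly connected digraph $G$ with $d=m-n+1\ge2$. Let $p$ be the number of parity-realizable patterns of $G$. These patterns are realizable and have no zero entry~\cite{LMS}.

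\subsection{Parity-realizability}

\begin{lemma}\label{lem:parity}
We have $p\le(6d)^d$.
\end{lemma}

\begin{proof}
Suppressing a vertex with exactly one incoming and one outgoing edge changes neither $d$ nor $p$. So we may assume that all vertices have total degree at least three. Then $2m\ge3n$, and hence $m\le3d$.

Given priorities, we peel off edges as in \cite[Theorem~2.8]{LMS}. Among the edges that still lie on a cycle, take one of largest priority, record it together with the parity of that priority, and delete it. Each deletion lowers the dimension of the span of the remaining cycles, so the list has at most $d$ entries. We extend it to length $d$ by repeating its last entry. The sign of a cycle is given by the first listed edge that it contains. Thus $p\le(2m)^d\le(6d)^d$.
\end{proof}

We can now answer \cite[Question~2.9]{LMS}. The estimates are the same whether or not patterns with cycles of weight zero are counted.

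\begin{theorem}\label{thm:fraction}
For every strongly connected digraph with $d\ge2$,
\[
\frac1{3^d\,b}\ \le\ \frac pr\ \le\ \frac p{r_0}\ \le\ \min\Bigl\{\frac{2^{O(d\log d\sqrt{\log N})}}{b},\ \frac{(6d)^{3d/2}}{\sqrt b}\Bigr\}.
\]
Along any sequence of such digraphs with $\log b/(d\log d)^{4/3}\to\infty$, we have $r=b^{1+o(1)}$ and $p/r=b^{-1+o(1)}$.
\end{theorem}

\begin{proof}
Combine $1\le p\le(6d)^d$ with Proposition~\ref{prop:easy} and Theorem~\ref{thm:main}. The last statement follows from Lemma~\ref{lem:Nb}.
\end{proof}

\subsection{Symmetric digraphs}

Symmetry makes it easy to estimate $b$.

\begin{lemma}\label{lem:orbit}
Let $\mathcal O$ be an orbit of cycles under the automorphism group of $G$, and let $k$ be the dimension of its span. Then $(|\mathcal O|/k)^k\le b\le N^d$.
\end{lemma}

\begin{proof}
Apply a random automorphism to $k$ independent cycles of $\mathcal O$. Each image is uniform in $\mathcal O$, and a subspace of dimension $i$ contains at most $i$ of the images. So it contains at most a share $i/k$ of $\mathcal O$. Consequently, $\mathcal O$ contains at least $|\mathcal O|^k\,k!/k^k$ independent sequences of length $k$, and at least $(|\mathcal O|/k)^k$ independent sets of size $k$. One fixed set of $d-k$ cycles completes all of these to bases. The upper bound is clear.
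\end{proof}

\begin{corollary}\label{cor:examples}
The following hold as $n\to\infty$.
\begin{itemize}
\item[(i)] For the complete digraph on $n$ vertices without loops, each of $\ln r$, $\ln r_0$ and $\ln(r/p)$ equals
\[
n^3\ln n-n^3+O\bigl(n^{5/2}\log^{3/2}n\bigr).
\]
\item[(ii)] Fix $q\ge2$, and replace each edge of a directed cycle of length $n$ by $q$ parallel edges. Then each of $\log r$, $\log r_0$ and $\log(r/p)$ equals $(q-1)n^2\log q+O_q(n^{3/2}\log n)$.
\end{itemize}
\end{corollary}

\begin{proof}
In (i) we have $d=(n-1)^2$ and $N\le e\cdot n!$. The $(n-1)!$ Hamiltonian cycles form an orbit. Their convex hull is the asymmetric travelling salesman polytope, which has dimension $n^2-3n+1$~\cite{GP}. So their span has dimension $n^2-O(n)$, and Lemma~\ref{lem:orbit} gives $\ln b=n^3\ln n-n^3+O(n^2\log n)$. In (ii) we have $d=(q-1)n+1$, and all $N=q^n$ cycles form one orbit. Hence $\log b=d\log N-O(d\log d)$. In both cases we conclude with Proposition~\ref{prop:easy}, Theorem~\ref{thm:main} and Lemma~\ref{lem:parity}.
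\end{proof}

For $q=2$, the number $r_0$ counts the threshold functions in $n$ variables, so (ii) contains Zuev's theorem.

\subsection{Geometric hardness}

A \emph{linear decision tree} is a binary tree whose inner nodes test homogeneous linear inequalities with integer coefficients in the weights. The tested hyperplanes cut $\RR^E$ into cones. The \emph{representability measure} of~\cite{LMS} is the least $H$ such that each of these cones contains an integer vector $w$ with $\|w\|_\infty\le H$. If the tree computes the winning region of the mean payoff games on a strongly connected arena, then its cones refine the realization cones of the cycle patterns \cite[Section~5.3]{LMS}.

\begin{corollary}\label{cor:hard}
Let $G$ be strongly connected with $d\ge2$, and put
\[
H_G=\frac{r^{1/d}}{6n}\ \ge\ \frac{b^{1/d}}{n}\,2^{-O(\log d\sqrt{\log N})}.
\]
\begin{itemize}
\item[(i)] At most a $2^{-d}$ fraction of the realizable patterns have an integer realization with $\|w\|_\infty\le H_G$.
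\item[(ii)] For any division of the vertices between the two players, every linear decision tree that computes the winning region of the mean payoff games on $G$ has representability measure greater than $H_G$.
\item[(iii)] Every linear decision tree that decides, for all real weights, whether $G$ has a cycle of weight zero has depth at least $\log b-O(d\log d\sqrt{\log N})$.
\end{itemize}
\end{corollary}

\begin{proof}
A pattern is determined by the weights of the $d$ cycles of a fixed basis. In (i), these are integers of absolute value at most $r^{1/d}/6$. If $r^{1/d}\ge6$, there are at most $(r^{1/d}/3+1)^d\le2^{-d}r$ choices. Otherwise there is just one choice, and the claim follows from $r\ge3^d$. Part (ii) follows from (i) and the refinement property.

For (iii) we use the argument of Dobkin and Lipton~\cite{DL}. The inputs that reach a leaf form a convex set. If the leaf reports that no cycle has weight zero, this set lies in a single chamber. So there are at least $r_0$ leaves, and Theorem~\ref{thm:main} applies.
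\end{proof}

If $G$ has at least $2^{\delta m}$ cycles for a fixed $\delta>0$, then Lemma~\ref{lem:Nb} gives $H_G\ge2^{(\delta^2-o(1))m}$. With a smaller constant in the exponent, this also follows from~\cite{BVcap}. For the complete digraph we get $H_G=n!\,e^{o(n)}$ in (i) and depth at least $(1-o(1))\,n^3\log n$ in (iii). The bound in (i) concerns almost all patterns. The worst pattern needs larger weights, since \cite[Theorem~2.10]{LMS} gives simple digraphs that require $2^{\Omega(n^2)}$.

\section{Discussion and further thoughts}

We have shown that the number of cycle bases governs both the number of realizable patterns and the share of the parity-realizable ones, provided that there are enough cycle bases. We do not know the true size of the error term. The factor $\sqrt{\log N}$ comes from balancing the cost of a rejected vector against the threshold for accepting one, and it is not needed for the cube~\cite{KKS}.

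\begin{question}
Is $r_0(X)\ge d^{-O(d)}\,b(X)$ for every set $X$ of nonzero $0/1$ vectors of rank $d\ge2$?
\end{question}

When $b=d^{O(d)}$, our estimates do not decide whether parity-realizable patterns are rare. This range includes all digraphs whose number of cycles is polynomial in $d$, and it seems to call for structural arguments. It also remains open whether Corollary~\ref{cor:hard}(i) is sharp, for instance whether almost all realizable patterns of the complete digraph have integer realizations of norm $n!\,e^{o(n)}$.

\end{document}
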